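# Global Convergence of the Gaussian Markov Improvement Algorithm: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the Gaussian Markov Improvement Algorithm (GMIA) of Salemi, Song, Nelson and Staum, which minimizes the expected output of a stochastic simulation over a finite set using complete expected improvement (CEI). Their main theorem says that GMIA, if never stopped, returns to every feasible solution infinitely often with probability 1. We give a short proof under the same assumptions. After the Gaussian field is centered at the sample means, one second-moment calculation controls it at all solutions, simulated or not. This leads to deterministic upper and lower bounds on CEI, and the theorem follows by counting. No limit of the conditional distribution is computed. The same bounds prove convergence of the multiresolution algorithm.

## 1 Introduction

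Many decisions in operations research are evaluated by simulation. A retailer choosing reorder levels, for example, may be able to simulate the cost of any policy but have no formula for its expectation. Choosing among finitely many such alternatives is discrete optimization via simulation (DOvS). Because the output is noisy, an optimal solution can look poor at first, so a basic question about a DOvS algorithm is whether it can abandon a solution forever.

Salemi et al. [2015, 2019] introduced GMIA, which models the objective function as a Gaussian Markov random field (GMRF). It selects solutions by CEI, an extension of the expected improvement (EI) of Jones et al. [1998]. They proved that, with probability 1, GMIA abandons no solution, whether or not the GMRF model is correct. Later variants include those of Semelhago et al. [2021] and Li and Song [2024].

The proof in Salemi et al. [2015, Appendix C] works with limits. One lemma uses a partitioned matrix inverse to find the limiting conditional distribution when some solutions are never simulated. A second finds the limiting conditional mean at the sample-best solution. Then, for each possible set of abandoned solutions, the GMRF is reinitialized at the random time of the last visit to that set, and the limits are passed through the closed form of CEI. Our comparisons and equation references are to this manuscript. We know of no shorter treatment, but have not examined the proofs accompanying the journal version or the later variants.

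The closest argument outside this literature is due to Vazquez and Bect [2010], for noiseless EI. They show that the largest EI becomes arbitrarily small, while EI at a neglected point stays bounded away from zero. Salemi et al. follow the same plan, and so do we. Two-sided bounds on EI are also an established device; see Bull [2011, Lemma 8] and Wang and de Freitas [2014, Lemma 9]. For normal noise, Chen and Ryzhov [2019] analyze a CEI rule with independent beliefs, Zhou et al. [2023] study the same criterion with correlated beliefs and known variances, and Wang et al. [2026] treat EI with estimated variances. These results do not cover GMIA, which combines correlated beliefs, estimated variances and arbitrary finite-variance output.

In this paper we carry out the plan without finding any limiting distribution. Our main contribution rests on one observation: *after centering at the sample means, the diverging noise precisions enter the conditional distribution only through its precision matrix.* The expectation of a single quadratic form then replaces both limit lemmas. The partitioned inverse, the enumeration of abandoned sets, the reinitialization and the closed form of CEI all become unnecessary. Beyond elementary linear algebra, we use only the Cauchy–Schwarz inequality and the strong law of large numbers.

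A second contribution is that the resulting bounds are uniform and do not depend on how the data arose. They therefore apply unchanged when the GMRF parameters are updated, and to the multiresolution algorithm, whose convergence proof is sketched in Salemi et al. [2015].

The next section sets out the framework. Section 3 describes GMIA and states the theorem, Section 4 describes the multiresolution algorithm, and Section 5 is a summary. Complete proofs are in Appendix A.

## 2 A GMRF Framework without Partitioning

### 2.1 Simulation Output

Let $\mathcal X$ be a set of $n\ge2$ feasible solutions. Each $\mathbf x\in\mathcal X$ has an i.i.d. sequence of outputs $Y_1(\mathbf x),Y_2(\mathbf x),\ldots$, distributed as $Y(\mathbf x)$, which simulation reveals in order. The goal is to minimize $y(\mathbf x)\triangleq\mathrm E[Y(\mathbf x)]$.

Let $r(\mathbf x)$ be the number of replications obtained so far at $\mathbf x$, and call $\mathbf x$ a design point if $r(\mathbf x)>0$. The sample mean, sample variance and estimated noise precision at a design point are

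$$
\bar Y(\mathbf x)=\frac1{r(\mathbf x)}\sum_{j=1}^{r(\mathbf x)}Y_j(\mathbf x),\qquad
S^2(\mathbf x)=\frac{\gamma+\sum_{j=1}^{r(\mathbf x)}\big(Y_j(\mathbf x)-\bar Y(\mathbf x)\big)^2}{r(\mathbf x)},\qquad
q(\mathbf x)=\frac{r(\mathbf x)}{S^2(\mathbf x)},
$$

where $\gamma\ge0$ is a constant. GMIA is defined only when $S^2(\mathbf x)>0$ at design points, so we take this to hold throughout. For continuous output and at least two replications, $\gamma=0$ suffices. Taking $\gamma>0$ is the safeguard for discrete output in Salemi et al. [2015, Appendix B].

The sample-best solution $\tilde{\mathbf x}$ is a design point that minimizes $\bar Y$. At solutions that have not been simulated we set

$$
q(\mathbf x)=0,\qquad \bar Y(\mathbf x)=\bar Y(\tilde{\mathbf x}). \tag{1}
$$

Thus the vector $\bar{\mathbf Y}=(\bar Y(\mathbf x))_{\mathbf x\in\mathcal X}$ and the matrix $\mathbf D=\operatorname{diag}(q(\mathbf x))_{\mathbf x\in\mathcal X}$ always have dimension $n$, and $\tilde{\mathbf x}$ minimizes $\bar Y$ over all of $\mathcal X$.

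### 2.2 The Conditional Distribution and CEI

The GMRF has a mean vector $\boldsymbol\mu$ and a symmetric positive-definite precision matrix $\mathbf Q$. Given the output, GMIA represents the objective values by the random vector

$$
\mathbb Y\sim\mathcal N\!\left(\boldsymbol\mu+\bar{\mathbf Q}^{-1}\mathbf D(\bar{\mathbf Y}-\boldsymbol\mu),\ \bar{\mathbf Q}^{-1}\right),\qquad \bar{\mathbf Q}\triangleq\mathbf Q+\mathbf D. \tag{2}
$$

This is Equation (8) of Salemi et al. [2015] written without blocks. The placeholder means in (1) have no effect on it, because $\mathbf D$ multiplies them by zero. The CEI of $\mathbf x$ is

$$
\mathrm{CEI}(\mathbf x)\triangleq\mathrm E\big[\max\{\mathbb Y(\tilde{\mathbf x})-\mathbb Y(\mathbf x),0\}\big]. \tag{3}
$$

The expectation in (3) is under (2), with the data held fixed. The phrase "with probability 1" will always refer to the simulation output, which need not be normal.

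## 3 The Solution-Level Algorithm

### 3.1 GMIA Outline

GMIA ordinarily stops once every CEI is below a threshold $\delta>0$. With that test removed, it is the following.

**GMIA**

0. Simulate a nonempty initial set of solutions, and estimate $\boldsymbol\mu$ and $\mathbf Q$.
1. From the current output, find $\tilde{\mathbf x}$ and a maximizer $\mathbf x^*$ of CEI over $\mathcal X\setminus\{\tilde{\mathbf x}\}$.
2. Obtain one or more new replications at each of $\tilde{\mathbf x}$ and $\mathbf x^*$, and return to Step 1.

Ties may be broken in any way, and the numbers of replications may be chosen adaptively. A subscript $s$ denotes the value of a quantity in Step 1 of iteration $s$.

### 3.2 Asymptotic Convergence of GMIA

We use the assumptions of Salemi et al. [2015, Section 3.4]:

1. Every solution has $y(\mathbf x)>-\infty$.
2. Every solution has $0<\mathrm{Var}[Y(\mathbf x)]<\infty$.
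3. The parameters from Step 0 are held fixed, and $\mathbf Q$ is positive definite.

The following is their Theorem 1, together with a limit obtained along the way. We prove it in Appendix A.

**Theorem 1.** *Let Assumptions 1–3 hold, and run GMIA without stopping. Then, with probability 1, every $\mathbf x\in\mathcal X$ is simulated in infinitely many iterations, and $\max_{\mathbf x}\mathrm{CEI}_s(\mathbf x)\to0$ as $s\to\infty$.*

By the strong law, every sample mean then converges to its objective value. Since $\mathcal X$ is finite, $\tilde{\mathbf x}_s$ is globally optimal for all large $s$, with probability 1. The second conclusion shows that the stopping test is eventually met for every $\delta>0$.

The theorem places no condition on the neighborhood structure of the GMRF or on the number of optimal solutions. A remark in Appendix A relaxes Assumption 3.

## 4 The Multiresolution Algorithm

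The multiresolution algorithm, MR-GMIA, partitions $\mathcal X$ into two or more regions. Each region has its own solution-level GMRF, conditioned only on the output from that region. A further GMRF has the regions as its nodes.

If region $\mathcal P$ has a set $\Xi$ of $k\ge2$ design points, its observation and noise precision are given by

$$
\bar Z(\mathcal P)=\frac1k\sum_{\mathbf x\in\Xi}\bar Y(\mathbf x),\qquad
\frac1{q(\mathcal P)}=\frac{1-k/|\mathcal P|}{k(k-1)}\sum_{\mathbf x\in\Xi}\big(\bar Y(\mathbf x)-\bar Z(\mathcal P)\big)^2+\frac1{k^2}\sum_{\mathbf x\in\Xi}\frac1{q(\mathbf x)}; \tag{4}
$$

see Salemi et al. [2015, Appendix D]. Region-level CEI is defined by (1)–(3), with regions in place of solutions and $\bar Z$ in place of $\bar Y$.

MR-GMIA begins by visiting some initial regions and estimating all parameters. Each iteration then visits the sample-best region $\tilde{\mathcal P}$, a region $\mathcal P^*$ of largest CEI, and the region containing the sample-best solution. The first visit to a region simulates at least two of its solutions, as (4) requires. Every later visit performs one GMIA iteration within it. Corollary 1 in Appendix A shows that this algorithm also abandons no solution.

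## 5 Summary

We derived the global convergence of GMIA from two bounds. CEI is small when both solutions being compared have many replications, and it stays bounded away from zero at a solution that is no longer simulated. On a finite set, the two selected solutions eventually have many replications. The largest CEI therefore tends to zero, so no solution can be abandoned.

## Appendix

## A Global Convergence Proof

We prove one lemma, then Theorem 1, and then its multiresolution corollary. The lemma concerns only the distribution (2). It holds for any nonnegative numbers $q(\mathbf x)$ and any vector $\bar{\mathbf Y}$ that is minimized at $\tilde{\mathbf x}$.

**Lemma 1.** *Suppose that the eigenvalues of $\mathbf Q$ lie in $[\lambda,\Lambda]$ with $\lambda>0$, and that the entries of $\boldsymbol\mu$ and $\bar{\mathbf Y}$ lie in $[-B,B]$. There are positive constants $K$ and $L$, depending only on $n,\lambda,\Lambda$ and $B$, such that for every $\mathbf x\ne\tilde{\mathbf x}$,*

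$$
\Phi\!\left(-L\sqrt{\Lambda+q(\mathbf x)}\right)\ \le\ \mathrm{CEI}(\mathbf x)\ \le\ \frac K{\sqrt{\lambda+q(\tilde{\mathbf x})}}+\frac K{\sqrt{\lambda+q(\mathbf x)}}, \tag{5}
$$

*where $\Phi$ is the standard normal distribution function.*

*Proof.* Let $\mathbf R=\mathbb Y-\bar{\mathbf Y}$ and $\mathbf g=\mathbf Q(\boldsymbol\mu-\bar{\mathbf Y})$. Substituting $\mathbf D=\bar{\mathbf Q}-\mathbf Q$ in (2) gives

$$
\mathbf R\sim\mathcal N\big(\bar{\mathbf Q}^{-1}\mathbf g,\ \bar{\mathbf Q}^{-1}\big).
$$

Since $\|\mathbf g\|^2\le4n\Lambda^2B^2$ and the eigenvalues of $\mathbf Q$ and $\bar{\mathbf Q}$ are at least $\lambda$,

$$
\sum_{\mathbf z\in\mathcal X}\big(\lambda+q(\mathbf z)\big)\,\mathrm E\big[R(\mathbf z)^2\big]
\ \le\ \mathrm E\big[\mathbf R^\top\bar{\mathbf Q}\mathbf R\big]
\ =\ n+\mathbf g^\top\bar{\mathbf Q}^{-1}\mathbf g
\ \le\ n+\frac{4n\Lambda^2B^2}{\lambda}\ \triangleq\ K^2. \tag{6}
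$$

Hence $\mathrm E|R(\mathbf z)|\le K/\sqrt{\lambda+q(\mathbf z)}$ for every $\mathbf z$. Now write

$$
\Delta\triangleq\mathbb Y(\tilde{\mathbf x})-\mathbb Y(\mathbf x)=\big[\bar Y(\tilde{\mathbf x})-\bar Y(\mathbf x)\big]+R(\tilde{\mathbf x})-R(\mathbf x).
$$

The bracket is at most $0$, so $\max\{\Delta,0\}\le|R(\tilde{\mathbf x})|+|R(\mathbf x)|$. Taking expectations gives the upper bound.

The bracket is at least $-2B$, so $\mathrm E[\Delta]-1\ge-L$, where $L\triangleq1+2B+2K/\sqrt\lambda$. Let $\mathbf e_{\mathbf z}$ denote the standard basis vector of $\mathbf z$, and put $\mathbf a=\mathbf e_{\tilde{\mathbf x}}-\mathbf e_{\mathbf x}$. By the Cauchy–Schwarz inequality,

$$
1=(\mathbf a^\top\mathbf e_{\mathbf x})^2\le\big(\mathbf a^\top\bar{\mathbf Q}^{-1}\mathbf a\big)\big(\mathbf e_{\mathbf x}^\top\bar{\mathbf Q}\,\mathbf e_{\mathbf x}\big)\le\mathrm{Var}[\Delta]\,\big(\Lambda+q(\mathbf x)\big). \tag{7}
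$$

Because $\Delta$ is normal,

$$
\mathrm{CEI}(\mathbf x)\ge\Pr\{\Delta\ge1\}=\Phi\!\left(\frac{\mathrm E[\Delta]-1}{\sqrt{\mathrm{Var}[\Delta]}}\right)\ge\Phi\!\left(-L\sqrt{\Lambda+q(\mathbf x)}\right).\qquad\square
$$

Inequality (6) plays the role that the reproducing-kernel bound on kriging error plays in Vazquez and Bect [2010]. Inequality (7) reflects the standard fact that the diagonal entries of a precision matrix are conditional precisions [Rue and Held, 2005].

To prove Theorem 1, we apply the upper bound to the selected solutions and the lower bound to a supposedly abandoned one.

*Proof of Theorem 1.* By Assumptions 1–2 and the strong law, with probability 1 the sample mean and sample variance of $Y_1(\mathbf x),\ldots,Y_j(\mathbf x)$ converge as $j\to\infty$ for every $\mathbf x$. This event does not involve the algorithm's choices. Fix a sample path in it.

Convergent sequences are bounded and $\mathcal X$ is finite. So one number $B>0$ bounds in absolute value all these sample means and variances, as well as the entries of $\boldsymbol\mu$. In particular, $q_s(\mathbf x)\ge r_s(\mathbf x)/B$. By Assumption 3, (5) holds at every iteration with the same constants.

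Let $k$ be a positive integer. Each selection adds a replication, so a solution can be selected at most $k$ times while it has fewer than $k$ replications. Therefore, in all but at most $nk$ iterations, both $\tilde{\mathbf x}_s$ and $\mathbf x_s^*$ already have at least $k$ replications, and the upper bound in (5) gives

$$
\max_{\mathbf x}\mathrm{CEI}_s(\mathbf x)=\mathrm{CEI}_s(\mathbf x_s^*)\le2K\sqrt{B/k}.
$$

As $k$ is arbitrary, $\max_{\mathbf x}\mathrm{CEI}_s(\mathbf x)\to0$.

If some $\mathbf x$ were simulated only finitely often, then from some iteration onward $\mathbf x\ne\tilde{\mathbf x}_s$ and $q_s(\mathbf x)$ would be constant. The lower bound in (5) would keep $\mathrm{CEI}_s(\mathbf x)$ above a positive constant, a contradiction. $\square$

**Remark:** Assumption 3 was used only to obtain values of $\lambda$, $\Lambda$ and $B$ that serve for all iterations on the fixed sample path. The proof therefore covers finitely many updates of $\boldsymbol\mu$ and $\mathbf Q$ that preserve positive definiteness, which is the extension noted by Salemi et al. [2015]. It also covers infinitely many updates, provided that, with probability 1, the mean vectors stay bounded and the eigenvalues of the precision matrices stay bounded away from $0$ and $\infty$.

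**Corollary 1.** *Let Assumptions 1–2 hold, and let Assumption 3 hold for each GMRF in MR-GMIA. If MR-GMIA is run without stopping, then with probability 1 every $\mathbf x\in\mathcal X$ is simulated in infinitely many iterations.*

*Proof.* Fix a sample path as above, and enlarge $B$ to bound the entries of the mean vectors of all the GMRFs.

Suppose that region $\mathcal P$ is visited infinitely often. Its visits form a run of GMIA on $\mathcal P$, so the preceding proof gives $r_s(\mathbf x)\to\infty$, and hence $q_s(\mathbf x)\to\infty$, for every $\mathbf x\in\mathcal P$. In the formula for $1/q(\mathcal P)$ in (4), the first term is then eventually zero and the second tends to zero. Thus $q_s(\mathcal P)\to\infty$.

There are finitely many regions, so after some iteration only regions of this kind are visited. It follows that $q_s(\tilde{\mathcal P}_s)\to\infty$ and $q_s(\mathcal P_s^*)\to\infty$. Since $|\bar Z_s|\le B$, Lemma 1 applies at the region level, and its upper bound shows that the largest region-level CEI tends to zero.

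A region visited only finitely often would eventually differ from $\tilde{\mathcal P}_s$ and have a constant, finite precision. The lower bound would keep its CEI above a positive constant, a contradiction. Hence every region is visited infinitely often, and so every solution is simulated infinitely often. $\square$
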